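# Generalised quasi-variational inequalities without a closed fixed point set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\subseteq\mathbf R^n$ be compact and convex, and let $\Gamma:X\to2^X$ be lower semicontinuous with nonempty convex values. Cubiotti and Yuan proved that the associated generalised quasi-variational inequality is solvable, for a large class of operators, if the fixed point set of $\Gamma$ is closed. We find the weakest topological property of this set that can replace closedness in all dimensions at once. It is expressed by an integer winding number, and it holds whenever the components of the set are closed. When the values of $\Gamma$ have nonempty interior, we also characterise the multifunctions $\Gamma$ for which the inequality is solvable for every operator in the class.

## 1. Introduction

Let $X$ be a nonempty closed convex subset of $\mathbf R^n$, and let $\Gamma:X\to2^X$ and $\Phi:X\to2^{\mathbf R^n}$ be multifunctions. The problem $\mathrm{GQVI}(X,\Gamma,\Phi)$ asks for $\hat x\in\Gamma(\hat x)$ and $\hat z\in\Phi(\hat x)$ satisfying
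$$\langle\hat z,\hat x-y\rangle\le0\qquad\text{for all }y\in\Gamma(\hat x).$$
We call such an $\hat x$ a *solution*. All solutions lie in $\operatorname{Fix}\Gamma=\{x\in X:x\in\Gamma(x)\}$.

We call $\Gamma$ a *constraint map* if it is lower semicontinuous with nonempty convex values. We call $\Phi$ *admissible* if:

- (A1) its values are nonempty and compact, and are convex at the points of $\operatorname{Fix}\Gamma$;
- (A2) the set $\{x\in X:\inf_{z\in\Phi(x)}\langle z,w\rangle\le0\}$ is closed for every $w\in X-X$.

The existence theorem of Chan and Pang [6] requires both multifunctions to be upper semicontinuous. Cubiotti [8] extended it to admissible $\Phi$. The upper semicontinuity of $\Gamma$ was then removed, in [9] for values with nonempty interior and in [10] in general.

**Theorem 1.1** (Cubiotti and Yuan [10, Theorem 3.2]). *Let $X$ be compact, $\Gamma$ a constraint map and $\Phi$ admissible. If $\operatorname{Fix}\Gamma$ is closed, then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution.*

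Closedness of the fixed point set has since become a standard hypothesis; see, for instance, [4, 5, 7]. It cannot simply be omitted. If $X=[0,1]$, $\Phi\equiv\{1\}$, $\Gamma(0)=\{1\}$ and $\Gamma(x)=X$ for $x>0$, then $\operatorname{Fix}\Gamma=(0,1]$ and there is no solution.

The hypothesis of Theorem 1.1 says that the space $\operatorname{Fix}\Gamma$ is compact. Thus the topological type of the fixed point set can by itself force solvability. This suggests a question which does not seem to have been considered.

**Problem A.** Which spaces $P$ force solvability whenever $\operatorname{Fix}\Gamma$ is homeomorphic to $P$?

The answer rests on the following notion. Put $\mathbf T=\mathbf R/\mathbf Z$, and write $[\tau]$ for a real function $\tau$ reduced modulo $1$. Let $C$ be a locally compact metrisable space and let $K\subseteq C$ be compact. Denote by $G(C,K)$ the additive group of continuous maps $C\to\mathbf T$ which vanish on $K$ and at infinity. Choose a continuous $\tau:C\to\mathbf R$ which equals $1$ on $K$ and vanishes at infinity. Then $[\tau]\in G(C,K)$.

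**Definition 1.2.** The space $C$ is a *drain* if, for some compact $K\subseteq C$, there is a group homomorphism $\omega:G(C,K)\to\mathbf Z$ with $\omega([\tau])=1$. A *closed drain in $P$* is a relatively closed subset of $P$ which is a drain.

The choice of $\tau$ is immaterial (see Section 2). The model is $C=(0,1]$ with $K=\{1\}$, where the elements of $G(C,K)$ are loops and $\omega$ is the winding number. Our main result solves Problem A.

**Theorem 1.3.** *For a nonempty bounded set $P\subseteq\mathbf R^n$, $n\ge2$, the following are equivalent:*

- (i) *there is no closed drain in $P$;*
- (ii) *$\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution whenever $X$ is a compact convex subset of some $\mathbf R^m$, $\Gamma$ is a constraint map with $\operatorname{Fix}\Gamma$ homeomorphic to $P$, and $\Phi$ is admissible.*

*If* (i) *fails, there is a counterexample to* (ii) *with $m=n+1$, $\operatorname{Fix}\Gamma=P\times\{0\}$ and $\Phi$ a constant vector. If $P$ is a $G_\delta$ set, its constraint map can be taken with compact values.*

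The criterion has arithmetic content. In Example 3.2 we construct connected noncompact spaces $R_2,R_3,\dots$, each of which forces solvability, such that the disjoint union of $R_d$ and $R_e$ does so exactly when $\gcd(d,e)>1$. Example 3.3 shows that $n+1$ cannot be replaced by $n$ in the last part of the theorem.

The existence part extends to unbounded domains. The next result contains [10, Theorem 1.3], where $\operatorname{Fix}\Gamma$ is assumed closed.

**Theorem 1.4.** *Let $X\subseteq\mathbf R^n$ be closed and convex, $\Gamma$ a constraint map, $\Phi$ admissible, and $M\subseteq X$ nonempty and compact. Suppose that:*

- (i) *there is no bounded closed drain in $\operatorname{Fix}\Gamma$;*
- (ii) *every value of $\Gamma$ meets $M$;*
- (iii) *if $x\in\operatorname{Fix}\Gamma\setminus M$ and $z\in\Phi(x)$, then $\langle z,x-y\rangle\ge0$ for some $y\in\Gamma(x)\cap M$.*

*Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution. Condition* (i) *holds if every connected component of $\operatorname{Fix}\Gamma$ is closed in $\mathbf R^n$.*

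In the setting of [9] we can go further and give a criterion for each individual $\Gamma$. Let $X$ be compact and let every $\Gamma(x)$ have nonempty interior in $\mathbf R^n$. Then $x\mapsto\operatorname{int}\Gamma(x)$ has open graph [17, Theorem 5.9], and therefore has a continuous selection $g$. The set
$$D=\{x\in X:x\in\operatorname{int}\Gamma(x)\}$$
is open in $\mathbf R^n$ and contains the fixed points of $g$. Define the *index* of a component $U$ of $D$ to be the Brouwer degree $i(U)=\deg(\mathrm{id}-g,U,0)$. A linear homotopy shows that it does not depend on $g$. Only finitely many indices are nonzero, and their sum is $1$.

An *escape path* is a continuous map $\gamma:[0,\infty)\to\operatorname{Fix}\Gamma$ with no cluster point in $\operatorname{Fix}\Gamma$ as $t\to\infty$.

**Theorem 1.5.** *Let $X\subseteq\mathbf R^n$ be compact and convex, and let $\Gamma$ be a constraint map whose values have nonempty interior. The following are equivalent:*

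- (i) *$\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution for every admissible $\Phi$;*
- (ii) *it has a solution for every $C^\infty$ map $\Phi:\mathbf R^n\to\mathbf R^n$;*
- (iii) *some component $U$ of $D$ with $i(U)\ne0$ contains no escape path.*

*For each such $U$ and each admissible $\Phi$ there is a solution in $\overline U$. If the graph of $\Gamma$ is semialgebraic,* (iii) *says that $\overline U\subseteq\operatorname{Fix}\Gamma$ for some component $U$ of nonzero index.*

The proofs start from the selection argument of [10] and follow the fixed points of a homotopy, in the manner of Leray and Schauder [15] and Browder [3]. For degree theory applied to continuous constraint maps, see [11, Section 2.8]. The procedure of merging and moving zeros of a vector field is classical (compare [12, Chapter 5]). Example 3.2 exploits the behaviour of solenoids in the homology theory of Steenrod [19].

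## 2. Preliminaries

We use Michael's theorem [16, Theorem 3.1‴] in the following form: a lower semicontinuous multifunction from a metric space to $\mathbf R^n$ with nonempty convex values has a continuous selection.

We record some elementary facts about drains.

(a) The maps $[\sigma]$, where $\sigma$ is real, continuous and vanishes on $K$ and at infinity, form a divisible subgroup of $G(C,K)$. By homotopy lifting, this subgroup consists of the null-homotopic elements. Every homomorphism $\omega:G(C,K)\to\mathbf Z$ vanishes on it. Hence $\omega$ depends only on homotopy classes, and $\omega([\tau])$ does not depend on $\tau$.

(b) A locally compact space whose components are compact is not a drain. Indeed, a compact component of such a space has a compact open neighbourhood. So $K$ lies in a compact open set, whose indicator function is a choice of $\tau$ with $[\tau]=0$.

(c) A locally compact space which contains a closed drain is itself a drain: compose $\omega$ with restriction.

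(d) Let $\gamma:[0,1]\to\mathbf R^n$ be continuous, with $\gamma(0)\notin P$ and $\gamma((0,1])\subseteq P$. Then $\gamma((0,1])$ is a closed drain in $P$: take $K=\{\gamma(1)\}$ and let $\omega(u)$ be the winding number of $u\circ\gamma$.

By the curve selection lemma [1, Theorem 2.5.5], every point in the closure of a semialgebraic set is the limit of a path in that set. Thus, for semialgebraic $P$, condition (i) of Theorem 1.3 is equivalent to closedness.

The first lemma is extracted from the proof of [10, Theorem 3.2].

**Lemma 2.1.** *Let $\Gamma$ be a constraint map and let $\Phi$ be admissible. There are a relatively open set $W\subseteq X$ and a continuous selection $f$ of $\Gamma|_W$ without fixed points, such that every point of $\operatorname{Fix}\Gamma\setminus W$ is a solution.*

*Proof.* Put $m(x,w)=\min_{z\in\Phi(x)}\langle z,w\rangle$ and $L=\operatorname{span}(X-X)$. Every element of $L$ is a positive multiple of an element of $X-X$. So, by (A2), the set $\{x:m(x,w)>0\}$ is open in $X$ for all $w\in L$.

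The function $m(x,\cdot)$ is continuous and concave. If $m(x,w)>0$, choose a simplex which is a neighbourhood of $w$ in $L$ and at whose vertices $m(x,\cdot)$ is positive. For $x'$ near $x$, the function $m(x',\cdot)$ is positive at the vertices, and hence on the simplex. Therefore $\{m>0\}$ is open in $X\times L$. It follows that
$$\Psi(x)=\{y\in\Gamma(x):m(x,x-y)>0\}$$
is lower semicontinuous. Its values are convex and $x\notin\Psi(x)$.

Let $W=\{x:\Psi(x)\ne\emptyset\}$ and let $f$ be a continuous selection of $\Psi|_W$. If $x\in\operatorname{Fix}\Gamma\setminus W$, then $\Phi(x)$ is compact and convex, and the minimax theorem [14] gives
$$\min_{z\in\Phi(x)}\sup_{y\in\Gamma(x)}\langle z,x-y\rangle=\sup_{y\in\Gamma(x)}m(x,x-y)\le0 .$$
So $x$ is a solution. ∎

**Lemma 2.2.** *If $P\subseteq\mathbf R^n$ and $v:P\to\mathbf R^n\setminus\{0\}$ is continuous, there is a $C^\infty$ map $\Phi:\mathbf R^n\to\mathbf R^n$ with $\langle\Phi(x),v(x)\rangle>0$ on $P$.*

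*Proof.* Cover $P$ by countably many open balls $B_k$, with centres $x_k\in P$, such that $\langle v(x_k),v(x)\rangle>0$ on $B_k\cap P$. Take smooth functions $\rho_k\ge0$ which are positive exactly on $B_k$. Put $\Phi=\sum_k c_k\rho_k\,v(x_k)$, where $c_k>0$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$. ∎

We shall also need the following results from algebraic topology. Coefficients are integers, and the groups are singular groups unless marked as Čech groups.

- **(T1)** For a compact metric pair $(A,B)$, the Čech group $\check H^1(A,B)$ is the group of homotopy classes of maps $(A,B)\to(\mathbf T,0)$ [13]. The coboundary of a continuous function $B\to\mathbf Z$ is represented, up to sign, by any continuous real extension to $A$ reduced modulo $1$.
- **(T2)** For compact sets $B\subseteq A\subseteq\mathbf R^n$, there are duality isomorphisms $\check H^q(A,B)\cong H_{n-q}(\mathbf R^n\setminus B,\mathbf R^n\setminus A)$, which commute up to sign with the connecting homomorphisms [2, Section VI.8].
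- **(T3)** If $\Omega\subseteq\mathbf R^n$ is open and $n\ge2$, pulling back the generator of $H^{n-1}(S^{n-1})$ gives a bijection from the homotopy classes of maps $\Omega\to S^{n-1}$ onto $H^{n-1}(\Omega)$. This is Hopf's classification theorem [18, Section 8.1]. It applies because the cohomology of $\Omega$, with any coefficients, vanishes in degrees at least $n$.

For a compact subset $K$ of an open set $O\subseteq\mathbf R^n$, let $o_K\in H_n(O,O\setminus K)$ be the orientation class.

**Proposition 2.3.** *Let $O\subseteq\mathbf R^n$ be open, let $C$ be a bounded relatively closed subset of $O$, and let $K\subseteq C$ be compact. The following are equivalent:*

- (i) *some homomorphism $\omega:G(C,K)\to\mathbf Z$ satisfies $\omega([\tau])=1$;*
- (ii) *some $\alpha\in H^n(O,O\setminus K)$ with $\langle\alpha,o_K\rangle=1$ has zero image in $H^n(O,O\setminus C)$.*

*Proof.* The set $Q=\overline C\setminus C$ is compact and disjoint from $O$. By excision we may assume that $O=\mathbf R^n\setminus Q$.

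Extension by zero identifies $G(C,K)$ with the group of maps $(\overline C,K\cup Q)\to(\mathbf T,0)$. By (T1) and (T2), its group of homotopy classes is
$$\check H^1(\overline C,K\cup Q)\cong H_{n-1}(O\setminus K,O\setminus C).$$
Up to sign, the class of $[\tau]$ is the coboundary of the function equal to $1$ on $K$ and $0$ on $Q$. This function is dual to the image of $o_K$ in $H_n(\mathbf R^n,O\setminus K)$. Thus $[\tau]$ corresponds to $\pm\partial o_K$, where $\partial$ is the boundary map of the triple $(O,O\setminus K,O\setminus C)$.

By fact (a) and the universal coefficient theorem, (i) therefore holds if and only if
$$\langle\beta,\partial o_K\rangle=\pm1\quad\text{for some }\beta\in H^{n-1}(O\setminus K,O\setminus C).$$
Now $\langle\beta,\partial o_K\rangle=\pm\langle\delta\beta,o_K\rangle$. By exactness, the classes $\delta\beta$ are precisely the elements of $H^n(O,O\setminus K)$ with zero image in $H^n(O,O\setminus C)$. ∎

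## 3. Results

We begin with existence on a compact domain.

**Theorem 3.1.** *Let $X\subseteq\mathbf R^n$ be nonempty, compact and convex, $\Gamma$ a constraint map and $\Phi$ admissible. If there is no closed drain in $\operatorname{Fix}\Gamma$, then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution.*

*Proof.* Suppose there is no solution, and put $P=\operatorname{Fix}\Gamma$. Take $W$ and $f$ from Lemma 2.1, so that $P\subseteq W$. Let $g:X\to X$ be a continuous selection of $\Gamma$, and let $\pi:\mathbf R^n\to X$ be the nearest point projection. On the open set $O=\pi^{-1}(W)$ define
$$v_t(x)=x-(1-t)g(\pi x)-tf(\pi x),\qquad 0\le t\le1,$$
and put
$$C=\{x\in O:v_t(x)=0\text{ for some }t\in[0,1]\}.$$
The set $C$ is closed in $O$, and so is locally compact. If $x\in C$, then $x\in\Gamma(\pi x)\subseteq X$ by convexity, whence $\pi x=x$ and $x\in P$. Since $P\subseteq O$, the set $C$ is closed in $P$. The same reasoning shows that $v_1$ has no zeros, because $f$ has no fixed points.

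Let $K\subseteq C$ be the compact set of fixed points of $g$. Let $\mu$ be the orientation generator of $H^n(\mathbf R^n,\mathbf R^n\setminus\{0\})$, and put
$$\alpha=v_0^*\mu\in H^n(O,O\setminus K).$$
The map $v_0=\mathrm{id}-g\circ\pi$ is defined on all of $\mathbf R^n$. It is a bounded perturbation of the identity with zero set $K$. Its degree $\langle\alpha,o_K\rangle$ is therefore $1$.

The maps $v_t$ form a homotopy of pairs $(O,O\setminus C)\to(\mathbf R^n,\mathbf R^n\setminus\{0\})$. So the image of $\alpha$ in $H^n(O,O\setminus C)$ is $v_1^*\mu$, which vanishes because $v_1$ has no zeros. By Proposition 2.3, $C$ is a closed drain in $P$, a contradiction. ∎

**Proof of Theorem 1.3.** Condition (i) is invariant under homeomorphisms, so it implies (ii) by Theorem 3.1.

Conversely, let $C$ be a closed drain in $P$, with associated compact set $K$. The compact set $Q=\overline C\setminus C$ is disjoint from $P$. After a dilation, we may assume that $\overline P$ lies in the open unit ball.

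*Step 1: two maps into the sphere.* Take $\alpha$ from Proposition 2.3, with $O=\mathbf R^n\setminus Q$. By excision, regard it as an element of $H^n(\mathbf R^n,\mathbf R^n\setminus K)$. Then $\alpha=\pm\delta\xi_+$, where $\xi_+\in H^{n-1}(\mathbf R^n\setminus K)$ takes the value $1$ on the unit sphere.

The restriction of $\xi_+$ to $O\setminus C=\mathbf R^n\setminus\overline C$ has zero coboundary in $H^n(O,O\setminus C)$. It therefore extends to a class $\xi_-\in H^{n-1}(O)$. By (T3), there are maps
$$u_+:\mathbf R^n\setminus K\to S^{n-1},\qquad u_-:\mathbf R^n\setminus Q\to S^{n-1}$$
and a homotopy $h:(\mathbf R^n\setminus\overline C)\times[-1,1]\to S^{n-1}$ with $h(\cdot,\pm1)=u_\pm$. The map $u_+$ has degree $1$ on the unit sphere.

*Step 2: a family of maps with prescribed fixed points.* Let $B$ be the closed ball of radius $2$ about the origin, and put $X=B\times[-1,1]$. Define compact subsets of $X$ by
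$$Z_+=K\times[0,1],\qquad Z_-=Q\times[-1,0],\qquad Z=Z_+\cup(\overline C\times\{0\})\cup Z_- .$$
With $\rho(x)=\operatorname{dist}(x,\overline C)$, define $u:X\setminus Z\to S^{n-1}$ by
$$u(x,t)=\begin{cases}u_+(x)&\text{if }t\ge\rho(x),\\ h(x,t/\rho(x))&\text{if }|t|\le\rho(x),\\ u_-(x)&\text{if }t\le-\rho(x).\end{cases}$$
For $(x,t)\notin Z$, the three conditions imply respectively that $x\notin K$, $\rho(x)>0$ and $x\notin Q$. The formulas agree on the overlaps, so $u$ is well defined and continuous.

Each $u(\cdot,t)$ has degree $1$ on the unit sphere. Hence the restriction of $u$ to $S^{n-1}\times[-1,1]$ is homotopic to the projection onto $S^{n-1}$. Using such a homotopy, redefine $u$ for $\|x\|>1$ so that it remains continuous and $u(x,t)=x/\|x\|$ for $\|x\|\ge3/2$. For $p=(x,t)\in X\setminus Z$ put
$$a(p)=x-\tfrac12\min\{1,\operatorname{dist}(p,Z)\}\,u(p),$$
and put $a(x,t)=x$ on $Z$. Then $a:X\to B$ is continuous, and $a(x,t)=x$ if and only if $(x,t)\in Z$.

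*Step 3: the constraint map.* Let $J(p)$ be $\{-1\}$ on $Z_+$, $\{1\}$ on $Z_-$, and $[-1,1]$ elsewhere. Since $Z_+$ and $Z_-$ are disjoint closed sets,
$$\Gamma_0(p)=\{a(p)\}\times J(p)$$
is a constraint map on $X$. Its fixed point set is
$$Z\setminus(Z_+\cup Z_-)=(C\setminus K)\times\{0\},$$
which is contained in $P'=P\times\{0\}$.

To obtain all of $P'$, let $\Lambda(p)=[0,1]$ for $p\in P'$ and $\Lambda(p)=(0,1]$ otherwise. If $P$ is a $G_\delta$ set, write $X\setminus P'=\bigcup_{k\ge1}F_k$ with each $F_k$ closed, and take instead $\Lambda(p)=[\varepsilon(p),1]$, where $\varepsilon=\sum_k2^{-k}\mathbf 1_{F_k}$ is upper semicontinuous. In both cases $\Lambda$ is lower semicontinuous, and $0\in\Lambda(p)$ exactly when $p\in P'$. Put
$$\Gamma(p)=\{p+\lambda(q-p):\lambda\in\Lambda(p),\ q\in\Gamma_0(p)\}.$$
These sets are convex subsets of $X$, and are compact in the $G_\delta$ case. The multifunction $\Gamma$ is lower semicontinuous because $\Lambda$ and $\Gamma_0$ are. Moreover, $p\in\Gamma(p)$ if and only if $0\in\Lambda(p)$ or $p\in\Gamma_0(p)$. Thus $\operatorname{Fix}\Gamma=P'$.

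Finally, let $\Phi\equiv\{e_{n+1}\}$, where $e_{n+1}$ is the last coordinate vector. A point $p\in P'$ does not lie in $Z_-$, so $y=(a(p),-1)$ belongs to $\Gamma(p)$. Since $\langle e_{n+1},p-y\rangle=1$, the point $p$ is not a solution. ∎

**Proof of Theorem 1.4.** We truncate as in [10]. Let $B$ be a closed ball about the origin with $M\subseteq\operatorname{int}B$. Every $\Gamma(x)$ meets $\operatorname{int}B$, so $x\mapsto\Gamma(x)\cap B$ is a constraint map on $X\cap B$ by [10, Proposition 2.1]. Its fixed point set is $\operatorname{Fix}\Gamma\cap B$, in which there is no closed drain by (i).

Theorem 3.1 gives $\hat x\in\operatorname{Fix}\Gamma\cap B$ and $\hat z\in\Phi(\hat x)$ such that $\hat x$ minimises $\langle\hat z,\cdot\rangle$ on $\Gamma(\hat x)\cap B$. This minimum is also attained at a point $y\in M$: take $y=\hat x$ if $\hat x\in M$, and use (iii) otherwise. Since $y\in\operatorname{int}B$, it is a local minimiser on the convex set $\Gamma(\hat x)$, and hence a global one. So $\hat x$ is a solution.

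For the last assertion, suppose that the components of $\operatorname{Fix}\Gamma$ are closed in $\mathbf R^n$. Let $C$ be a bounded, locally compact, relatively closed subset of $\operatorname{Fix}\Gamma$. Each component of $C$ is a bounded closed subset of a component of $\operatorname{Fix}\Gamma$, and is therefore compact. By fact (b), $C$ is not a drain. ∎

**Proof of Theorem 1.5.** Write $P=\operatorname{Fix}\Gamma$. For $x$ in a component $U$ of $D$, let $B_x\subseteq U$ be the open ball with centre $x$ and radius $r(x)=\frac12\operatorname{dist}(x,\partial U)$. Clearly (i) implies (ii).

*(iii) implies (i).* Let $i(U)\ne0$, and suppose that some admissible $\Phi$ has no solution in $\overline U$. We construct an escape path in $U$.

Lemma 2.1 gives $W$ and $f$ with $P\cap\overline U\subseteq W$. In particular $U\subseteq W$. Put
$$C=\{x\in W\cap\overline U:x\in[g(x),f(x)]\}.$$
Since $x\ne f(x)$ and $g(x)\in\operatorname{int}\Gamma(x)$, every $x\in C$ lies in $\operatorname{int}\Gamma(x)$. Thus $C\subseteq D\cap\overline U=U$. As $C$ is closed in $W$ and $\overline C\cap P\subseteq W$, we have
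$$\overline C\cap P=C\subseteq U.\tag{1}$$

For each integer $j$, cover the compact set $\{x\in C:2^{-j-1}\le r(x)\le2^{-j}\}$ by finitely many balls $B_x$ with centres in it. The resulting family covers $C$, and only finitely many of its members have radius above any given positive number. If $B_x$ meets $B_y$, then $r(x)\le3r(y)$. So each member meets only finitely many others.

Choose finitely many members covering the fixed points of $g$ in $U$. Let $V$ be the union of all members which can be joined to one of these by a finite chain of overlapping members. If there were only finitely many such members, we would have $\overline V\subseteq U$ and $\partial V\cap C=\emptyset$. The linear homotopy from $g$ to $f$ would then give
$$i(U)=\deg(\mathrm{id}-g,V,0)=\deg(\mathrm{id}-f,V,0)=0 .$$
So there are infinitely many. By König's lemma, there is an infinite sequence of distinct members, each meeting the next. Their radii tend to zero. The polygonal path through their centres lies in $U$, and its cluster points lie in $\overline C\cap\partial U$. By (1), it is an escape path. This proves (i), together with the assertion about $\overline U$.

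*(ii) implies (iii).* Suppose that every component of nonzero index contains an escape path. The zeros of $v=\mathrm{id}-g$ lie in finitely many components of $D$. We remove them from each such component $U$ separately.

By smoothing and Sard's theorem, modify $v$ on a compact subset of $U$ so that it has finitely many zeros in $U$. As $U$ is connected, these zeros and any prescribed point of $U$ lie in the interior of a smoothly embedded closed ball $E\subseteq U$. If $i(U)=0$, Hopf's degree theorem allows us to redefine $v$ inside $E$ so that it has no zeros in $U$.

If $i(U)\ne0$, take an escape path $\gamma$ in $U$ and prescribe the point $q_0=\gamma(0)$. Extending $v|_{\partial E}$ conically from $q_0$, we make $q_0$ the only zero in $U$. Choose $0=t_0<t_1<\cdots$, tending to infinity, such that the points $q_k=\gamma(t_k)$ satisfy $q_{k+1}\in B_{q_k}$. When $q_k$ is the only zero in $U$, redefine $v$ inside $B_{q_k}$ by
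$$v\big(q_{k+1}+s(b-q_{k+1})\big)=s\,v(b),\qquad b\in\partial B_{q_k},\quad 0\le s\le1 .$$
This moves the zero to $q_{k+1}$.

The sequence $(q_k)$ has no cluster point in $P\supseteq U$. Hence $r(q_k)\to0$, and each point of $P$ has a neighbourhood which meets only finitely many of the balls $B_{q_k}$. The modifications therefore stabilise near each point of $P$, and the limit has no zero in $U$.

We obtain a continuous map $v:P\to\mathbf R^n\setminus\{0\}$ which equals $\mathrm{id}-g$ on $P\setminus D$. Take $\Phi$ from Lemma 2.2. A point $x\in D$ is not a solution, since $\Phi(x)\neq0$ and $x\in\operatorname{int}\Gamma(x)$. A point $x\in P\setminus D$ is not a solution, since $\langle\Phi(x),x-g(x)\rangle>0$. So (ii) fails.

Finally, if $\overline U\subseteq P$, then $U$ contains no escape path, by compactness. If the graph of $\Gamma$ is semialgebraic, so is $U$. The curve selection lemma then gives an escape path in $U$ converging to any given point of $\overline U\setminus P$. ∎

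**Example 3.2.** For an integer $d\ge2$, consider the solenoid
$$S=\{(x_j)_{j\ge0}\in\mathbf T^{\mathbf N}:x_j=(d+1)x_{j+1}\text{ for all }j\}$$
and its point $b=(1/d,1/d,\dots)$. Form $R_d$ from copies $S_0,S_1,\dots$ of $S$ by identifying the point $b$ of $S_k$ with the point $0$ of $S_{k+1}$. This space is connected, locally compact and noncompact. It is also separable, metrisable and one-dimensional. So it embeds as a bounded subset of $\mathbf R^3$, as does any disjoint union $R_d\sqcup R_e$.

*We claim that, as $K\subseteq R_d$ and the homomorphism $\omega:G(R_d,K)\to\mathbf Z$ vary, the values of $\omega([\tau])$ are exactly the multiples of $d$.*

Fix a continuous $\theta:S\to[0,1]$ with $\theta(0)=0$ and $\theta(b)=1$. Given $K$ and $\omega$, choose $k$ such that $K$ misses $S_k,S_{k+1},\dots$. Take $\tau=1-\theta$ on $S_k$, with $\tau=1$ on the earlier copies and $\tau=0$ on the later ones. The maps
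$$u_j(x)=x_j-[\theta(x)/d],\qquad x\in S_k,$$
vanish at $0$ and $b$, so they extend by zero to elements of $G(R_d,K)$. They satisfy $(d+1)u_{j+1}=u_j+[\tau]$. Writing $c=\omega([\tau])$, we get
$$(d+1)\big(d\,\omega(u_{j+1})-c\big)=d\,\omega(u_j)-c .$$
Thus $d\,\omega(u_0)-c$ is divisible by every power of $d+1$. It must be zero, so $d$ divides $c$.

Conversely, let $K$ consist of the point $0$ of $S_0$. By van Kampen's theorem [20], a continuous map from a compact connected abelian group to $\mathbf T$ which vanishes at $0$ is uniquely of the form $\chi+[\sigma]$, where $\chi$ is a character and $\sigma$ is a continuous real function with $\sigma(0)=0$. For $u\in G(R_d,K)$, decompose $u|_{S_0}$ in this way and put $\omega(u)=-d\,\sigma(b)$. This is an integer, because $u(b)=0$ and $db=0$. Taking $\tau=1-\theta$ on $S_0$ and $\tau=0$ elsewhere, we find $\omega([\tau])=d$. The multiples of $\omega$ complete the proof of the claim.

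By fact (c), there is no closed drain in $R_d$. So $R_d$ has property (ii) of Theorem 1.3. For $R_d\sqcup R_e$, the group $G$ splits as a direct sum, and the possible values of $\omega([\tau])$ form $d\mathbf Z+e\mathbf Z$. Hence *$R_d\sqcup R_e$ has property* (ii) *of Theorem 1.3 if and only if $\gcd(d,e)>1$.*

**Example 3.3.** Identify $\mathbf R^2$ with the complex plane. Let $P$ be the union of the circles $\Sigma_k=\{|x|=1/k\}$, $k\ge1$, and the spirals
$$L_k=\{re^{i\varphi_k(r)}:1/(k+1)<r<1/k\},$$
where $\varphi_k$ is a homeomorphism of that interval onto $\mathbf R$. Then $\overline P=P\cup\{0\}$ is connected.

Each loop in $\mathbf R^2\setminus\overline P$ has the same winding number about $1$ as about $0$. Put $K=\{1\}$ and $O=\mathbf R^2\setminus\{0\}$, and let $\xi\in H^1(O\setminus K)$ be the winding number about $1$. Its restriction to $O\setminus P$ extends over $O$. So $\alpha=\pm\delta\xi$ satisfies Proposition 2.3(ii), and $P$ is a drain.

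By Theorem 1.3, $P\times\{0\}$ is the fixed point set of an unsolvable problem in $\mathbf R^3$. Every path in $P$ stays in one circle or one spiral, so this problem has no escape path. Drains therefore cannot be replaced by escape paths in Theorem 3.1.

Nevertheless, *if $X\subseteq\mathbf R^2$ is compact and convex, $\Gamma$ is a constraint map with $\operatorname{Fix}\Gamma=P$, and $\Phi$ is admissible, then there is a solution.* Suppose not, and take $f$, $g$ and $\pi$ as in the proof of Theorem 3.1. Since $P$ is closed in $X\setminus\{0\}$, a partition of unity combines $f$ and $g$ into a continuous selection $f_1$ of $\Gamma$ on $X\setminus\{0\}$ which equals $f$ on $P$. It has no fixed points.

As $0\in\operatorname{int}X$, the field $v=\mathrm{id}-f_1\circ\pi$ is defined and nonzero on $\mathbf R^2\setminus\{0\}$. Its winding number is $1$ on large circles about $0$, and hence on all circles about $0$. The field $v_0=\mathrm{id}-g$ does not vanish at $0$, so its winding number is $0$ on small circles.

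Each small circle must therefore contain a point $x$ at which $v$ and $v_0$ have opposite directions. Such a point lies in $[g(x),f_1(x)]$, and hence in $P$. A circle about $0$ which meets $L_k$ contains only one point of $P$. So, for large $k$, the two fields have opposite directions on all of $L_k$, and by continuity on $\Sigma_k$. Their winding numbers on $\Sigma_k$ are then equal, a contradiction.

Thus the position of a set in a space of given dimension can force solvability even when its topological type does not. Theorem 1.3 concerns the topological type only.
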